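\documentclass[leqno]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}

\def\bE{{\bf E}}
\def\bP{{\bf P}}
\def\one{{\bf 1}}
\def\cG{{\mathcal G}}
\def\cor{{\rm cor}}
\def\mix{{\rm mix}}
\def\pure{{\rm pure}}

\title{Libertarian Equilibria in Competitive Staff Selection\\ with Many Departments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how well one department can do at an equilibrium of the staff
selection game with $k$ equally attractive departments, $N$ candidates and publicly
observed offers. The question is answered in the limit where first $N\to\infty$ and
then $k\to\infty$. For expertise uniform on $[0,1]$ the best payoff is
$1-(C+o(1))/N$, where $C=4$ for correlated equilibria, $C=5.54\ldots$ for Nash
equilibria with public lotteries, and $C=8$ for pure equilibria with public
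lotteries. A department with no rivals has $C=2$, while the constant for the average
department is at least $k/2$. Each of the three values is approached by perfect
equilibria that are also asymptotically optimal for the utilitarian and egalitarian
criteria. The correlated and Nash constants are found for a one-parameter family of
distributions, and they differ exactly when the parameter is below a critical value.
\end{abstract}

\noindent{\it Mathematics Subject Classification}: Primary 60G40; Secondary 91A15, 91A60.

\section{Introduction}

In this paper the libertarian criterion of equilibrium selection is studied in a
staff selection game with many departments. The game for two departments is due to
Baston and Garnaev \cite{BG}. Each department has one vacancy. Candidates are
interviewed in turn, their levels of expertise are independent and observed by all,
and a rejected candidate cannot be recalled. A candidate who receives several offers
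chooses among them at random.

Ramsey and Szajowski \cite{RS} added an arbitrator who correlates the decisions of
the two departments, in the sense of Aumann \cite{Au}. They compared four criteria
that the arbitrator might follow. The libertarian criterion maximises the payoff of
a named department, the republican the largest payoff, the egalitarian the smallest
and the utilitarian the sum. Their libertarian equilibrium is the pure Stackelberg
solution, so it can be played without an arbitrator. They also proved that it is
globally optimal among utilitarian equilibria.

We ask what a named department can obtain when it has many rivals, and whether the
arbitrator is still superfluous. Suppose that expertise is uniform on $[0,1]$ and
call one minus the payoff the \emph{loss}. A lone searcher loses about $2/N$. With
$k$ departments the average loss is at least about $k/(2N)$, even under full
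cooperation. The favoured department has no priority, no payments are allowed, and
every rival is free to bid for every outstanding candidate. One might therefore
expect the loss of the favourite, multiplied by $N$, to grow with $k$. It stays
bounded. When offers are publicly observed, and first $N\to\infty$ and then
$k\to\infty$, its smallest equilibrium value has the following limits.
\[
\begin{array}{|l|c|}\hline
\text{equilibria allowed}&N\times\text{loss}\\ \hline
\text{pure, with public lotteries}&8\\
\text{mixed, with public lotteries}&4/(1-W(1/e))=5.5437\ldots\\
\text{correlated}&4\\ \hline
\end{array}
\]
Here $W$ is the Lambert function. In particular, private advice achieves something
that no Nash equilibrium does. To first order the privilege costs the other
departments nothing.

The constant $4$ can be explained as follows. A rival who cooperates loses about
$k/(2N)$, and a rival who is punished as hard as possible loses about $2k/(3N)$. A
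rival will therefore leave an outstanding candidate alone only if its chance of
winning her is at most $1/4$. The arbitrator secretly lets the favourite bid alone
half of the time, and surrounds it with a crowd of bidders the other half. The
favourite then does as well as a lone searcher who sees half of the candidates.

Let us recall the closest earlier work. For two players, Gensbittel, Pizarro and
Renault \cite{GPR} gave recursions for the best and worst total payoff and for the
worst individual payoff at a subgame perfect equilibrium. Ezra, Feldman and Kupfer
\cite{EFK} considered $k$ players. They obtained payoff guarantees under random
tie-breaking, and showed that a fixed priority order leads to the cooperative
optimum. Competing employers who observe only ranks were studied by Immorlica,
Kleinberg and Mahdian \cite{IKM}. We know of no earlier determination of the best
individual equilibrium payoff in the present game with many departments, and of no
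earlier result showing that correlation raises it.

Several of our tools come from elsewhere. Deviations are met by the worst
equilibrium for the deviator, as in Abreu \cite{Ab}. A cartel without transfers uses
the tie-breaking lottery in McAfee and McMillan \cite{MM}. Secret randomisation
deters deviations from a bidding ring in Kawai, Nakabayashi and Ortner \cite{KNO}
and in Ortner, Sugaya and Wolitzky \cite{OSW}. Continuation payoffs are adjusted to
make randomising players indifferent in Fudenberg and Maskin \cite{FM}.

\section{Correlated equilibria in the game with $k$ departments}

Fix $\alpha>0$ and $c\ge0$. Candidate $t\in\{1,\dots,N\}$ has expertise $1-Y_t$,
where $Y_t=U_t^\alpha$ and the $U_t$ are independent and uniform on $[0,1]$. The
case treated in \cite{RS} is $\alpha=1$, $k=2$. A department is \emph{active} until
it hires. At stage $t$ the value $Y_t$ is revealed and the active departments decide
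simultaneously whether to make a binding offer or to pass. If the set $B_t$ of those
who offer is not empty, a uniformly chosen member of it hires the candidate. Then
$B_t$ and the winner are announced. An unfilled post pays $-c$. Thus the loss $L_i$
of Department $i$ is $Y_t$ if it hires candidate $t$, and $1+c$ if it never hires.

\begin{dfn}
A \emph{correlation device} sends a signal to each department at each stage, after
$Y_t$ is revealed and before offers are made. The joint law of the signals may
depend on $Y_t$ and on all earlier values, signals, offers and winners. We
distinguish three classes of equilibria.
\begin{description}
\item[$(\cor)$] A device, together with a Nash equilibrium in behaviour strategies of
the game extended by this device.
\item[$(\mix)$] The same, where all departments always receive the same signal.
\item[$(\pure)$] The same as $(\mix)$, where in addition the strategies are pure.
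\end{description}
An equilibrium is \emph{perfect} if the signals of each stage are disclosed before
the next offers are made, and each strategy is optimal after every history, value
and signal.
\end{dfn}

Every Nash equilibrium of the original game belongs to the class $\mix$. A
department sees its signal before deciding whether to deviate, as it does in the
stage games solved in \cite{RS}.

\section{Selection of a libertarian equilibrium}

In \cite{RS} the criteria are applied stage by stage. With three or more departments
the favourite also cares about how its rivals will be treated after it has left,
since this affects their present incentives. We therefore apply the criterion to the
game as a whole.

\begin{dfn}
The \emph{libertarian loss} $\ell_X(k,N)$ is the infimum of $\bE L_1$ over
equilibria of class $X$. Departments $2,\dots,k$ are called \emph{rivals}.
\end{dfn}

By symmetry the republican criterion gives the same value. Put
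\begin{equation}\label{theta}
\kappa=\frac{1+\alpha}{2+\alpha},\qquad
\theta=1-\frac{\kappa^{-\alpha}}{1+\alpha}.
\end{equation}
The derivative of $\log(1-\theta)$ with respect to $\alpha$ is
$\log(1+\frac1{1+\alpha})-\frac2{2+\alpha}<0$, and $\theta$ increases from $0$ to
$1$ as $\alpha$ runs through $(0,\infty)$. For $d>0$ let
$\varphi_\cor(d)=\min\{1,2d\}$. Let $\varphi_\mix(d)=1$ for $d\ge\frac12$, and
otherwise
\begin{equation}\label{phi}
\varphi_\mix(d)=\int_0^1e^{-\lambda(1-z)}dz,\quad\text{where $\lambda>0$ solves}\quad
\int_0^1ze^{-\lambda(1-z)}dz=d.
\end{equation}
Both functions are continuous and nondecreasing. Define
$s_\cor=\varphi_\cor(\theta)$ and $s_\mix=\varphi_\mix(\theta)$. For $\alpha=1$
define $s_\pure=\frac14$.

\begin{thm}\label{main}
Let $c\ge0$. Suppose that either $X\in\{\cor,\mix\}$ and $\alpha>0$, or $X=\pure$
and $\alpha=1$. Then
\[
\lim_{k\to\infty}\liminf_{N\to\infty}N^\alpha\ell_X(k,N)
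=\lim_{k\to\infty}\limsup_{N\to\infty}N^\alpha\ell_X(k,N)
=\Bigl(\frac{1+\alpha}{s_X}\Bigr)^{\alpha}.
\]
\end{thm}

Let $V^j_n$ be the least expected total loss of a single decision maker with $j$
posts and $n$ candidates. No strategy profile makes the average, or the maximum, of
the $k$ expected losses smaller than $V^k_N/k$. Hence the next theorem says that the
four criteria can be met simultaneously in the limit.

\begin{thm}\label{all}
Under the assumptions of Theorem \ref{main}, for every $\varepsilon>0$ there is
$k_0$ with the following property. For each $k\ge k_0$ and all sufficiently large
$N$, some perfect equilibrium of class $X$ satisfies
\[
\bE L_1\le(1+\varepsilon)\Bigl(\frac{1+\alpha}{s_XN}\Bigr)^\alpha,\qquad
\max_i\bE L_i\le(1+\varepsilon)\frac{V^k_N}{k}.
\]
\end{thm}

A lone searcher loses about $((1+\alpha)/N)^\alpha$ (Lemma \ref{limits}). So the
favourite does as well as a lone searcher with $s_XN$ candidates.

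For $\alpha=1$ we have $\theta=\frac14$ and $s_\cor=\frac12$. The equation in
(\ref{phi}) becomes $(\lambda/2-1)^2=e^{-\lambda}$. Its positive root is
$\lambda=2(1+\omega)$, where $\omega e^\omega=1/e$, and this gives
$s_\mix=(1-\omega)/2$. The table in the introduction follows.

In general, $\int_0^1(2z-1)e^{-\lambda(1-z)}dz>0$ for $\lambda>0$, so
$s_\mix<s_\cor<1$ whenever $\theta<\frac12$. Let $\alpha^*\approx2.87$ be the root
of $(1+\alpha)^{1+\alpha}=2(2+\alpha)^\alpha$. Private signals improve the limit in
Theorem \ref{main} exactly when $\alpha<\alpha^*$. For $\alpha\ge\alpha^*$ the
correlated and Nash limits both equal that of a department with no rivals.

\section{Security levels and the cooperative problem}

Let $Y$ have the law of $Y_t$ and put $\psi(x)=\bE(x-Y)^+$. Both $\psi(x)$ and
$x-\psi(x)=\bE\min\{x,Y\}$ are nondecreasing. On $[0,1]$ the function $\psi$
coincides with $\Psi(x)=\frac{\alpha}{1+\alpha}x^{1+1/\alpha}$. Define $p^0_n=0$
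and, for $j\ge1$,
\begin{equation}\label{p}
p^j_0=1+c,\qquad
p^j_{n+1}=p^j_n-\psi(p^j_n)+\bigl(1-\tfrac1j\bigr)\psi(p^{j-1}_n).
\end{equation}
Then $p^1_n=V^1_n$, and $1-p^2_n$ is the worst individual payoff of \cite{GPR} when
$c=0$. By induction $p^j_n$ is positive and nondecreasing in $j\ge1$. Since
$\bE Y+\psi(1)=1$, we also have $p^j_n\le1$ for $n\ge j$.

\subsection{Punishments}

\begin{lem}\label{secure}
Suppose that $j$ departments are active and $n$ candidates remain.
\begin{description}
\item[(a)] Each active department can hold its expected loss to at most $p^j_n$,
whatever the device and the other departments do.
\item[(b)] For each active $i$ there is a pure perfect equilibrium $\Pi_i$ at which
the expected loss of $i$ equals $p^j_n$.
\end{description}
\end{lem}

\begin{proof}
The cases $n=0$ and $j=1$ are clear. Consider a candidate $Y$ who is followed by $n$
others, and write $p=p^j_n$, $p'=p^{j-1}_n$.

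(a) Offer if and only if $Y\le p$. By induction the loss is at most $p$ if $Y>p$, at
most $Y$ if $p'<Y\le p$, and at most $Y/j+(1-1/j)p'$ if $Y\le p'$. The expectation
of this bound is $p^j_{n+1}$.

(b) Under $\Pi_i$ nobody offers if $Y>p$, only $i$ offers if $p'<Y\le p$, and
everybody offers if $Y\le p'$. If exactly one department $l$ disobeys and stays
active, play continues with $\Pi_l$. Otherwise it continues with $\Pi_i$ if $i$ is
active, and with $\Pi_l$ for the lowest-numbered active $l$ if not. The loss of $i$
then equals the bound in (a).

By induction every continuation is an equilibrium, so its losses obey the bounds in
(a). If $Y>p$, an offer costs $Y$ and obedience at most $p$. If $p'<Y\le p$,
passing costs $i$ the amount $p\ge Y$. In the same range an offer costs any other
department $(Y+p')/2\ge p'$, and obedience at most $p'$. If $Y\le p'$, passing costs
$p'$ and obedience at most $p'$.
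\end{proof}

\subsection{Long horizons}

Part (a) of the next lemma is a form of Chung's lemma \cite{Ch}.

\begin{lem}\label{rec}
\begin{description}
\item[(a)] If $h>\gamma$ and
$x_{n+1}=(1-\frac{h+o(1)}n)x_n+(b+o(1))n^{-1-\gamma}$, then
$n^\gamma x_n\to b/(h-\gamma)$. If the hypothesis holds with ``$\le$'', then
$\limsup n^\gamma x_n\le b/(h-\gamma)$.
\item[(b)] Suppose that $x_n\in(0,1]$ for large $n$ and
$x_{n+1}=x_n-\psi(x_n)+e_n$, where $e_n\ge0$ and $n^{1+\alpha}e_n\to\bar e<\infty$.
Then $n^\alpha x_n$ tends to the unique positive root $x$ of
$\Psi(x)-\alpha x=\bar e$.
\end{description}
\end{lem}

\begin{proof}
(a) The sequence $z_n=n^\gamma x_n-b/(h-\gamma)$ satisfies
$z_{n+1}=(1-\frac{h-\gamma+o(1)}n)z_n+o(\frac1n)$, or the corresponding inequality,
and $\sum1/n$ diverges.

(b) Let $b>x$, so that $\Psi(b)-\alpha b>\bar e$. For large $n_1$ put
$z_n=b(n-\nu)^{-\alpha}$, with $\nu\ge0$ chosen so that $z_{n_1}=1$. For $n\ge n_1$,
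\[
z_n-\psi(z_n)+e_n\le z_n-\alpha b(n-\nu)^{-1-\alpha}\le z_{n+1}.
\]
Monotonicity gives $x_n\le z_n$. Now let $0<b<x$, so that
$\Psi(b)-\alpha b<\bar e$, and put $z_n=b(n+\nu)^{-\alpha}$. For $n\ge n_1$, with
$n_1$ large and independent of $\nu\ge0$,
\[
z_n-\psi(z_n)+e_n-z_{n+1}\ge
\frac{\alpha b(\frac n{n+1})^{1+\alpha}-\Psi(b)+n^{1+\alpha}e_n}{(n+\nu)^{1+\alpha}}\ge0 .
\]
Choosing $\nu$ with $z_{n_1}\le x_{n_1}$ gives $x_n\ge z_n$.
\end{proof}

\begin{lem}\label{limits}
The limits $\beta_j=\lim_nn^\alpha p^j_n$ and $v_j=\lim_nn^\alpha V^j_n$ exist. Put
$h_j=\beta_j^{1/\alpha}$.
\begin{description}
\item[(a)] $h_1=1+\alpha<h_2$. As $j\to\infty$, $h_j\sim\kappa j$ and
$\beta_j-\beta_{j-1}\sim\alpha\beta_j/j$.
\item[(b)] $v_j\ge j^{1+\alpha}/(1+\alpha)$.
\item[(c)] If $\alpha=1$, then $4v_{j-1}/j-3\beta_{j-1}\to\infty$.
\end{description}
\end{lem}

\begin{proof}
Lemma \ref{rec}(b) and induction on $j$ give the existence of $\beta_j$, with
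$h_0=0$ and
\begin{equation}\label{h}
h_j^\alpha(h_j-1-\alpha)=\bigl(1-\tfrac1j\bigr)h_{j-1}^{1+\alpha}.
\end{equation}
Dynamic programming gives $V^j_{n+1}=V^j_n-\psi(V^j_n-V^{j-1}_n)$. Hence the
differences $V^j_n-V^{j-1}_n$ satisfy (\ref{p}) without the factor $1-1/j$. By the
same argument they have scaled limits $\tau_j^\alpha$, where $\tau_0=0$ and
$\tau_j^\alpha(\tau_j-1-\alpha)=\tau_{j-1}^{1+\alpha}$. (Cooperative recursions of
this kind go back to Gilbert and Mosteller \cite{GM}.)

(a) The first claim is immediate from (\ref{h}). Put $y_j=j^{1/(1+\alpha)}h_j$. By
(\ref{h}) and Bernoulli's inequality,
\[
y_j-y_{j-1}=y_j\Bigl[1-\Bigl(1-\frac{1+\alpha}{h_j}\Bigr)^{1/(1+\alpha)}\Bigr]
\ge\frac{y_j}{h_j}=j^{1/(1+\alpha)}.
\]
Summation shows that $h_j\to\infty$. The inequality is then an asymptotic equality,
and a second summation gives $h_j\sim\kappa j$. Finally,
\[
\Bigl(\frac{h_{j-1}}{h_j}\Bigr)^{1+\alpha}=\frac{1-(1+\alpha)/h_j}{1-1/j}
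=1-\frac{1+\alpha+o(1)}j ,
\]
so $\beta_{j-1}/\beta_j=1-(\alpha+o(1))/j$.

(b) Bernoulli's inequality likewise gives $\tau_j-\tau_{j-1}\ge1$. Thus
$v_j=\sum_{i\le j}\tau_i^\alpha\ge\sum_{i\le j}i^\alpha$.

(c) Here $\tau_j=1+(1+\tau_{j-1}^2)^{1/2}$. Hence $\tau_j\le2j$ and
$\tau_j-\tau_{j-1}\ge1+1/(4j)$. So $\tau_j-j\to\infty$ and
$v_{j-1}/j-j/2\to\infty$. The numbers $b_j=\frac23j+2$ satisfy
$b_j^2-2b_j-(1-\frac1j)b_{j-1}^2=\frac{16}{9j}>0$. Comparison with (\ref{h}) gives
$\beta_j\le b_j$, so $3\beta_{j-1}\le2j+4$.
\end{proof}

By (\ref{theta}) and part (a),
\begin{equation}\label{ratio}
\frac{j^\alpha}{1+\alpha}\sim(1-\theta)\beta_j\qquad(j\to\infty).
\end{equation}
Thus $\theta$ will be the fraction of the security loss that cooperation saves.

\section{A lower bound on the libertarian loss}\label{lower}

No perfection is assumed in this section. Let $j_t$ be the number of departments
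active at the start of stage $t$. Let $\cG_t$ be generated by $Y_1,\dots,Y_t$, the
earlier offers and winners and, in the classes $\mix$ and $\pure$, the signals of
stages $1,\dots,t$. Given $\cG_t$, the offers at stage $t$ are independent in the
class $\mix$ and deterministic in the class $\pure$.

\subsection{The chance of winning an outstanding candidate}

\begin{lem}\label{crowd}
Consider any equilibrium and write $j=j_t$, $n=N-t$, $p=p^{j-1}_n$. Almost surely on
the event $\{j\ge2,\ Y_t<p\}$,
\[
D_t:=\bE\Bigl[\frac1{|B_t|+1}\Bigm|\cG_t\Bigr]\le\frac{p-V^{j-1}_n/j}{p-Y_t}.
\]
\end{lem}

\begin{proof}
On any event of $\cG_t$, an active department $i$ may offer at stage $t$ and then
follow Lemma \ref{secure}(a). It wins the current candidate with conditional
probability $\bE[1/|B_t\cup\{i\}|\mid\cG_t]\ge D_t$. Therefore
$\bE[L_i\mid\cG_t]\le p-(p-Y_t)D_t$. At least $j-1$ departments are still active
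after stage $t$, so the sum of these $j$ conditional losses is at least
$V^{j-1}_n$.
\end{proof}

\begin{lem}\label{share}
Let $B$ be a random set of offering departments, $w$ the probability that Department
$1$ wins, and $D=\bE[1/(|B|+1)]$. Then $w\le\varphi_\cor(D)$. If the offers are
independent, then $w\le\varphi_\mix(D)$.
\end{lem}

\begin{proof}
The first claim holds because $1/b\le2/(b+1)$ for $b\ge1$. For the second, let
$\rho=|B\setminus\{1\}|$ and $G(z)=\bE z^\rho$. Then
\[
w\le\bE\frac1{\rho+1}=\int_0^1G(z)dz,\qquad
D\ge d:=\bE\frac1{\rho+2}=\int_0^1zG(z)dz.
\]
Choose $\lambda\ge0$ such that $G_0(z)=e^{-\lambda(1-z)}$ satisfies
$\int_0^1zG_0=d$. Since $G$ is a product of affine functions, $\log(G/G_0)$ is
concave on $(0,1]$. It vanishes at $1$. Hence there is $z_0\in[0,1]$ with
$(z-z_0)(G-G_0)\ge0$ on $(0,1]$. The integral of this product is
$-z_0\int_0^1(G-G_0)$. If $z_0>0$, then $\int G\le\int G_0$. If $z_0=0$, then
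$G=G_0$. In both cases $w\le\varphi_\mix(d)\le\varphi_\mix(D)$.
\end{proof}

\subsection{The rivals do not leave early}

The favourite might hope to be rid of its rivals before its own search begins. The
next lemma excludes this.

\begin{lem}\label{slow}
Fix $J$ and $\varepsilon\in(0,1)$, and let $m=\lfloor\varepsilon N\rfloor$. Put
$\eta_k=\limsup_N\sup\bP(j_{N-m+1}\le J)$, where the supremum is over all equilibria
with $k$ departments and $N$ candidates. Then $\eta_k\to0$ as $k\to\infty$.
\end{lem}

\begin{proof}
Let $\mathcal T$ be the set of stages $t\le N-m$ at which somebody hires, and let
$\Lambda=\sum_{t\in\mathcal T}1/j_t$. If $j_{N-m+1}\le J$, then
$\Lambda\ge\log\frac{k+1}{J+1}$. For $\mu>0$ and $t\in\mathcal T$,
\[
\frac1{j_t}\le\frac{\one\{U_t\le\mu j_t/N\}}{j_t}
+\Bigl(\frac N\mu\Bigr)^\alpha\frac{Y_t}{j_t^{1+\alpha}} .
\]
As $U_t$ is independent of $j_t$, the first terms contribute at most $\mu$ to
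$\bE\Lambda$.

By Lemma \ref{limits} there is $C=C(\alpha)$ such that, for fixed $k$ and large $N$,
we have $p^j_n\le C(j/m)^\alpha$ for all $j\le k$ and $n\ge m$. Let $r<2k$ be a
power of $2$. The hires in $\mathcal T$ with $r/2<j_t\le r$ are made by departments
that were active at the first stage with $j_t\le r$. There are at most $r$ of them,
and each could switch at that stage to the strategy of Lemma \ref{secure}(a). So the
expected sum of $Y_t$ over these hires is at most $Cr^{1+\alpha}m^{-\alpha}$.
Summing over $r$,
\[
\bE\Lambda\le\mu+2^{1+\alpha}C\Bigl(\frac N{\mu m}\Bigr)^\alpha(\log_2k+2).
\]
Take $\mu=(\log k)^{1/(1+\alpha)}$. Markov's inequality gives
$\eta_k=O((\log k)^{-\alpha/(1+\alpha)})$.
\end{proof}

\subsection{Proof of the lower bound in Theorem \ref{main}}

No department can do better than a lone searcher, which settles the case $s_X=1$.
Otherwise choose $s_X<\sigma'<\sigma<1$ and put $A=\beta_1\sigma^{-\alpha}$. By
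Lemma \ref{limits} and (\ref{ratio}), the numbers
\[
\frac{\beta_{j-1}-v_{j-1}/j}{\beta_{j-1}-A}
\]
have upper limit at most $\theta$. If $\alpha=1$, they are strictly less than
$\frac14$ for large $j$, by Lemma \ref{limits}(c). In the class $\pure$ the
inequality $D_t<\frac14$ forces $|B_t|\ge4$. By Lemmas \ref{crowd} and \ref{share}
there is therefore a number $J$ with the following property. For each $k$ and
$\varepsilon$, all large $N$ and every equilibrium of class $X$,
\begin{equation}\label{cap}
\bP(\text{Department 1 hires at stage }t\mid\cG_t)\le\sigma'
\end{equation}
whenever $j_t>J$, $n=N-t\ge m=\lfloor\varepsilon N\rfloor$ and
$Y_t\le An^{-\alpha}$.

Put $f_n=\beta_1(\sigma n+2m)^{-\alpha}$, so that $f_n\le An^{-\alpha}$. Since
$\Psi(\beta_1)=\alpha\beta_1$, for large $N$ we have
\[
\psi(f_n)=\alpha\beta_1(\sigma n+2m)^{-1-\alpha},\qquad
f_n-f_{n+1}\ge\sigma'\psi(f_n),\qquad f_m\le p^1_m .
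\]
Let $Z_t=L_1$ if Department 1 has hired by the end of stage $t$, and $Z_t=f_{N-t}$
otherwise. The last inequality gives $\bE L_1\ge\bE Z_{N-m}$. If Department 1 is
active at stage $t\le N-m$, then
\[
Z_t-Z_{t-1}\ge f_n-f_{n+1}-(f_n-Y_t)^+\one\{\text{Department 1 hires at stage }t\}.
\]
Condition on the public history before $Y_t$ is revealed. If $j_t>J$, the expected
increment is nonnegative by (\ref{cap}). If $j_t\le J$, it is at least
$-\psi(f_n)\ge-\alpha\beta_1(2m)^{-1-\alpha}$. Summing over $t$, we obtain
\[
\liminf_{N\to\infty}N^\alpha\ell_X(k,N)\ge
\beta_1(\sigma+2\varepsilon)^{-\alpha}-\alpha\beta_1(2\varepsilon)^{-1-\alpha}\eta_k .
\]
Let $k\to\infty$, using Lemma \ref{slow}, and then let $\varepsilon\to0$ and
$\sigma\to s_X$. As $\beta_1=(1+\alpha)^\alpha$, the lower bound follows. \qed

\section{Construction of equilibria in the multi-stage game}

We now prove Theorem \ref{all}, which contains the upper bound in Theorem
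\ref{main}. A \emph{scaled} loss is the limit of $n^\alpha$ times a loss, as the
number $n$ of remaining candidates tends to infinity. We first describe a plan and
check its incentives for scaled losses. It is then turned into an exact equilibrium.

\subsection{The surplus available for rewards}

Let $\Pi$ denote the equilibrium in which the active departments are publicly
renumbered at random and $\Pi_1$ is played. It gives them equal losses. With $j$
departments active, it hires a candidate followed by $n$ others exactly when
$Y\le p^j_n$, which has probability $(h_j+o(1))/n$. By Lemma \ref{rec}(a) its scaled
total loss $T^\circ_j$ exists, with $T^\circ_0=0$ and
\[
(h_j-\alpha)T^\circ_j=h_jT^\circ_{j-1}+\frac{h_j^{1+\alpha}}{1+\alpha}.
\]
Above a level $J$ we shall replace the hiring rate $h_j$ by $j$. Accordingly put
\begin{equation}\label{T}
T_J=T^\circ_J,\qquad(j-\alpha)T_j=jT_{j-1}+\frac{j^{1+\alpha}}{1+\alpha}\quad(j>J).
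\end{equation}

\begin{lem}\label{surplus}
One can choose $J>\alpha$ so that for all $j>J$
\begin{equation}\label{slack}
\beta_j<j^\alpha,\qquad T_{j-1}+j^\alpha\le(j-1)\beta_{j-1}.
\end{equation}
Moreover $T_j/j\sim j^\alpha/(1+\alpha)\sim(1-\theta)\beta_j$ as $j\to\infty$.
\end{lem}

\begin{proof}
The first inequality holds for large $j$ because $\kappa<1$. Put
$S^\circ_j=j\beta_j-T^\circ_j$. By (\ref{h}),
\[
(h_j-\alpha)S^\circ_j-h_jS^\circ_{j-1}
=(j-1)\Bigl[\frac{h_j^{1+\alpha}+\alpha h_{j-1}^{1+\alpha}}{1+\alpha}
-h_jh_{j-1}^\alpha\Bigr].
\]
The right side is nonnegative by the weighted inequality of the means, and it is
positive for $j=2$. Hence $S^\circ_1=0$, $S^\circ_2>0$ and
\[
S^\circ_j\ge S^\circ_2\exp\Bigl(\sum_{i=3}^j\frac\alpha{h_i}\Bigr)=j^{\alpha/\kappa+o(1)}.
\]
So $S^\circ_J\ge(J+1)^\alpha$ for all large $J$.

Next put $S_j=j\beta_j-T_j$. For $j>J$,
\[
(j-\alpha)S_j-jS_{j-1}
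=j\Bigl[(j-1)(\beta_j-\beta_{j-1})+(1-\alpha)\beta_j-\frac{j^\alpha}{1+\alpha}\Bigr].
\]
The bracket does not depend on $J$. It equals $(\theta+o(1))\beta_j$ by Lemma
\ref{limits}(a) and (\ref{ratio}). If $J$ is large, it follows that
$S_j\ge\frac j{j-\alpha}S_{j-1}\ge(1+\frac1j)^\alpha S_{j-1}$. Thus
$S_j\ge(j+1)^\alpha$ for all $j\ge J$, which is the second inequality. The last
claim follows from (\ref{T}) and Lemma \ref{rec}(a) with $h=-\alpha$ and
$\gamma=-1-\alpha$.
\end{proof}

From now on $J$ is fixed as in this lemma.

\subsection{The plan}

In a \emph{contest} Department 1 makes an offer, and $M$ active rivals are drawn
uniformly at random. The other rivals are told to pass. The chosen rivals act as
follows.
\begin{description}
\item[$(\cor)$] With probability $q$ all of them are told to offer, and otherwise
all are told to pass. The draw is secret, and each rival learns only its own
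recommendation.
\item[$(\mix)$] They are named publicly, and each offers independently with
probability $q$.
\item[$(\pure)$] They are named publicly, $M=3$, and all three offer.
\end{description}
Let $\rho$ be the number of rivals who offer. Department 1 wins with probability
$s=\bE[1/(\rho+1)]$. In the classes $\cor$ and $\pure$ put $d=\bE[1/(\rho+2)]$. In
the class $\mix$ put $d=\bE[1/(\rho'+2)]$, where $\rho'$ is binomial with parameters
$M-1$ and $q$. This is the chance that a named rival wins if it offers, and it is at
least $\bE[1/(\rho+2)]$.

The parameters can be chosen so that
\begin{equation}\label{d}
d<\theta\quad\text{and $s$ is as close to $s_X$ as we wish.}
\end{equation}
In the class $\cor$ take $1-q$ slightly below $s_\cor$ and then $M$ large. In the
class $\mix$ take $q=\lambda/M$ with $M$ large, where $\lambda$ is slightly above
the root in (\ref{phi}) for $d=\theta$, or slightly above $0$ if
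$\theta\ge\frac12$. In the class $\pure$ we have $d=\frac15$ and $s=\frac14$. Put
$a=(1+\alpha)/s$.

In the class $\mix$ the named rivals must be made indifferent. For this we need a
penalty that, unlike $\Pi_i$, does almost no harm to the other departments. Choose
$\delta\in(0,\frac12)$ with
\begin{equation}\label{delta}
(1-d)(1-\delta)(1-2\delta)^\alpha>1-\theta .
\end{equation}
Choose $H$ so that $H$ independent trials with success probability $\delta\kappa$
give at least $M$ successes with probability at least $1-\delta$. In the other two
classes there are no penalties and $H=0$.

Let $J'>J$ be large. Suppose that $j$ departments are active and that the current
candidate $Y=U^\alpha$ is followed by $n$ others. Put $u=nU$. The plan is as
follows.
\begin{enumerate}
\item When $j=J$, play $\Pi$ for the rest of the game.
\item If $j>J$ and $u>j$, nobody offers.
\item If $J<j\le J'$ and $u\le j$, all active departments offer.
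\item If $j>J'$ and $u\le j$, the \emph{default} is that all active rivals offer and
Department 1, if active, passes. There are two exceptions.
\begin{enumerate}
\item If Department 1 is active, no penalty is running, $j>J'+H+1$ and $u\le a$, a
contest is held. In the class $\mix$ a public lottery then starts a \emph{penalty}
with probability $\pi_j(u)$. The penalty lasts for the next $H$ hires. It applies to
the set $Q$ of rivals who offered in this contest and lost.
\item If a penalty is running, $Q$ has an active member and $u$ lies in the
\emph{window} $[(1-2\delta)\kappa j,(1-\delta)\kappa j]$, then exactly the active
members of $Q$ offer.
\end{enumerate}
\end{enumerate}
Recommendations are disclosed after each stage. A single department $i$ that takes
an action not allowed by the plan, and stays active, is punished by $\Pi_i$. Any
other departure from the plan is followed by $\Pi$.

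A \emph{state} $z$ consists of the active set and, if a penalty is running, the set
$Q$ and the number of hires left in it. Under the plan with $j>J$, a hire takes
place exactly when $u\le j$, and only a hire changes the state. For an active
department $i$ put $g_i(z)=T_J/J$ if $j=J$, and
\begin{equation}\label{g}
g_i(z)=\frac j{j-\alpha}\,
\bE\bigl[u^\alpha\one\{i\text{ hires}\}+g_i(z')\one\{i\text{ does not hire}\}\bigr]
\end{equation}
if $j>J$. Here $u$ is uniform on $[0,j]$ and $z'$ is the next state. These numbers
will be the scaled losses. By (\ref{T}), $\sum_ig_i(z)=T_j$.

\subsection{Incentives}\label{inc}

In this subsection $o(1)$ denotes a quantity that tends to $0$ as $J'\to\infty$,
uniformly in $j\ge J'$, in the state, in $u$ and in the choice of the functions
$\pi_j$. Only states that the plan can reach are considered.

\begin{lem}\label{est}
In a state $z$ with $j\ge J'$ active departments:
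\begin{description}
\item[(a)] $g_1(z)\le(1-\theta+o(1))\beta_j$, if Department 1 is active;
\item[(b)] $g_i(z)=(1-\theta+o(1))\beta_j$ for a rival who is not under penalty;
\item[(c)] $g_i(z)\le((1-\delta)^\alpha+o(1))\beta_j$ for a rival under penalty;
\item[(d)] $g_i(z)\ge((1-\delta)(1-2\delta)^\alpha-o(1))\beta_j$ for a rival whose
penalty has just begun.
\end{description}
\end{lem}

\begin{proof}
At level $J'$ every department has $g_i=T_{J'}/J'$, which exceeds $a^\alpha$ for
large $J'$. Above this level Department 1 hires only when $u\le a$. By (\ref{g}),
\[
g_1(z)\le\frac{T_{J'}}{J'}\prod_{l=J'+1}^j\frac l{l-\alpha}
=(1+o(1))\frac{T_{J'}}{J'}\Bigl(\frac j{J'}\Bigr)^\alpha .
\]
Now (a) follows from Lemma \ref{surplus}. When no penalty is running the rivals are
treated symmetrically, so (b) follows in this case from (a) and $\sum_ig_i=T_j$.

For a rival $i$ under penalty, iterate (\ref{g}) until the penalty ends. There are
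at most $H$ factors $l/(l-\alpha)$, and their product is $1+o(1)$. The probability
that $i$ hires outside the window during this time is $O(H/j)$, and then
$u^\alpha\le j^\alpha=O(\beta_j)$. If it hires inside the window, then
$u^\alpha/\beta_j$ lies between $(1-2\delta)^\alpha-o(1)$ and
$(1-\delta)^\alpha+o(1)$. If it does not hire, it is left with
$(1-\theta+o(1))\beta_j$, and $1-\theta<(1-\delta)^\alpha$ by (\ref{delta}). This
proves (c).

The $H$ hires of a penalty fall in their windows independently, each with
probability $\delta\kappa$. If at least $M$ of them do, then every member of $Q$ has
hired, because $|Q|\le M$. So $i$ hires inside the window with probability at least
$1-\delta-o(1)$. This proves (d).

Finally, during a penalty the rivals outside $Q$ are treated symmetrically. They
share $T_j$ less at most $M+1$ terms of order $\beta_j$. This gives the remaining
case of (b).
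\end{proof}

Let $u\le j$. A department that disobeys and stays active has scaled loss
$\beta_{j-1}$ if somebody else hires, and $\beta_j\ge\beta_{j-1}$ if nobody does. We
check that for large $J'$ every forbidden action is strictly worse than obedience,
uniformly in $u$.
\begin{description}
\item[(i)] Under rule 3 obedience costs $(u^\alpha+T_{j-1})/j$. By (\ref{slack})
this is at most $(1-1/j)\beta_{j-1}$, whereas passing costs $\beta_{j-1}$.

\item[(ii)] Consider a department told to offer under rule 4. By Lemma \ref{est} its
continuation loss is at most a fixed fraction, less than one, of $\beta_{j-1}$. The
same is true of $u^\alpha$ in a contest and in the window. Under the default it
hires with probability at most $1/(j-1)$, which contributes $o(\beta_j)$. Passing
costs at least $\beta_{j-1}$.

\item[(iii)] A department told to pass under rule 4 is not under penalty in the next
state. So obedience costs at most $(1-\theta+o(1))\beta_j$. Under the default an
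offer costs at least $(1-1/j)\beta_{j-1}$. Under 4(b) it costs at least
$\min\{u^\alpha,\beta_{j-1}\}\ge((1-2\delta)^\alpha-o(1))\beta_j$. In a contest an
offer wins with probability at most $d+o(1)$, and so costs at least
$(1-d-o(1))\beta_j$. Here we use that, in the class $\cor$, conditioning on the
recommendation to pass changes the law of $\rho$ by only $O(M/j)$. By (\ref{d}) and
(\ref{delta}) the offer is worse in all three cases.
\end{description}

It remains to treat a named rival in the class $\mix$. Passing costs
$(1-\theta+o(1))\beta_j$ for every value of $\pi=\pi_j(u)$. If $\pi=0$, offering
costs $((1-d)(1-\theta)+o(1))\beta_j$, which is strictly less. If $\pi=1$, it costs
strictly more, by Lemma \ref{est}(d) and (\ref{delta}). The difference between the
two costs is affine in $\pi$, is the same for all named rivals, and involves only
states with $j-1$ active departments. By induction on $j$ we define
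$\pi_j(u)\in(0,1)$ to be its unique zero.

We now fix $J'$ so large that all these comparisons hold.

\subsection{The value to the favourite}

Let $F_j$ be the value of $g_1$ when $j$ departments, including Department 1, are
active and no penalty is running. Since $sa=1+\alpha$, equation (\ref{g}) gives, for
$j>J'+H+1$,
\[
(j-\alpha)F_j=a^\alpha+(j-a)F_{j-1}+a(1-s)\widetilde F_j .
\]
Department 1 makes no offers during a penalty, so $\widetilde F_j$ is a convex
combination of $F_{j-1}$ and $F_{j-1-H}\prod_{l=j-H}^{j-1}l/(l-\alpha)$. The
displayed equation implies $F_j\ge(1-a/j)F_{j-1}$. Applying this $H$ times gives
$\widetilde F_j\le(1+O(1/j))F_{j-1}$. Therefore, as $j\to\infty$,
\[
F_j\le\Bigl(1-\frac{1+o(1)}j\Bigr)F_{j-1}+\frac{a^\alpha+o(1)}j .
\]
By Lemma \ref{rec}(a),
\begin{equation}\label{F}
\limsup_{j\to\infty}F_j\le a^\alpha=\Bigl(\frac{1+\alpha}s\Bigr)^\alpha .
\end{equation}

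\subsection{Proof of Theorem \ref{all}}

By induction on $j\ge J$ we construct a perfect equilibrium $\Sigma(z,n)$ of class
$X$ for every state $z$ with $j$ active departments and every number $n$ of
remaining candidates. Its losses will be invariant under renaming the rivals, and
its scaled losses will be $g_i(z)$. For $j=J$ take $\Pi$.

Suppose that this has been done for $j-1$. There are finitely many states at level
$j$, and the inequalities of Section \ref{inc} are strict uniformly in $u\in[0,j]$.
They involve only $\beta_{j-1}$, $\beta_j$ and scaled losses at level $j-1$. Hence
there is $n_j\ge j$ such that for $n\ge n_j$ they hold with the exact losses of the
continuations $\Sigma(z',n)$ and $\Pi_i$. In the class $\mix$ there are then
probabilities $\pi_{j,n}(u)$ that make the named rivals exactly indifferent, and
$\pi_{j,n}\to\pi_j$ uniformly. By (\ref{slack}) we may also assume that
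$p^j_n<(j/n)^\alpha$ for $n\ge n_j$.

For $n\le n_j$ let $\Sigma(z,n)=\Pi$. For $n\ge n_j$ let $\Sigma(z,n+1)$ consist of
one stage of the plan, with $\pi_{j,n}$ in place of $\pi_j$. After obedience this
stage is followed by $\Sigma(z',n)$ if somebody has hired, and by $\Sigma(z,n)$ if
not. After disobedience it is followed by the prescribed punishment.

By induction on $n$ all these continuations are perfect equilibria. If $u\le j$, no
deviation is profitable, by the choice of $n_j$. If $u>j$, an offer costs
$Y>(j/n)^\alpha>p^j_n$, while the loss at $\Sigma(z,n)$ is at most $p^j_n$ by Lemma
\ref{secure}(a). So $\Sigma(z,n+1)$ is a perfect equilibrium. By (\ref{g}), the loss
$x_n$ of Department $i$ at $\Sigma(z,n)$ satisfies
\[
x_{n+1}=\Bigl(1-\frac jn\Bigr)x_n+\bigl((j-\alpha)g_i(z)+o(1)\bigr)n^{-1-\alpha}.
\]
Lemma \ref{rec}(a) gives $n^\alpha x_n\to g_i(z)$, which completes the induction.

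Start with all $k$ departments active and no penalty. The scaled loss of Department
1 is $F_k$. That of each rival is at most $T_k/(k-1)$, which is at most
$(1+o(1))v_k/k$ as $k\to\infty$, by Lemmas \ref{surplus} and \ref{limits}(b).
Moreover $F_k$ is bounded, while $v_k/k\to\infty$. Theorem \ref{all} now follows
from (\ref{d}) and (\ref{F}). Together with Section \ref{lower}, this proves Theorem
\ref{main}. \qed

\section{Final remarks}

The results concern the limit in which $N$ tends to infinity before $k$ does. They
do not cover a market in which $k$ is proportional to $N$, where the cost $c$ may
matter. Nor do they identify the smallest $k$ at which private advice helps the
favourite. Theorem \ref{all} is an asymptotic counterpart of the agreement between
the libertarian and utilitarian criteria found in \cite{RS}. We have not determined
for which $k$ the agreement is exact.

The construction relies on unsuccessful offers being observed. If only hires are
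announced, a rival who disobeys and loses the lottery cannot be identified. The
libertarian value of that game is a natural subject for further study.

\end{document}
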